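# One pointwise-in-time state constraint costs only logarithmic factors: $hp$ time discretization of distributed heat control without control bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed linear-quadratic control of the heat equation without control bounds. One scalar linear state constraint is imposed at all times and holds strictly at the initial time. We prove that, for a conforming $hp$ discretization in time on suitable meshes, this constraint increases the number of unknowns needed for a given accuracy only by logarithmic factors. Nothing is assumed about the active set, and the constrained quantity may be a weighted mean, a point value, or a boundary flux. With $\mathcal N$ temporal unknowns, the control error has order $\mathcal N^{-s}$ up to logarithms if the data have $s$ time derivatives in $L^2$. It is $O(\exp(-c\mathcal N^{1/4}))$ if the data are analytic in time. For weighted means, an adaptive algorithm finds suitable meshes at the price of further logarithmic factors. The proof rests on a sharp bound for the number of boundary arcs. We also deduce Besov regularity of high order for the optimal control when the data are smooth in time.

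**Key words.** optimal control, heat equation, state constraints, $hp$ methods, adaptivity, exponential convergence

**AMS subject classifications.** 49M25, 49N60, 65M15, 65M50, 65M60

## 1. Introduction

Our subject is the temporal discretization of the problem

$$\text{Minimize }\ \mathcal J(q,u)=\frac12\int_0^T\!\!\int_\Omega (u-\hat u)^2\,dx\,dt+\frac\alpha2\int_0^T\!\!\int_\Omega q^2\,dx\,dt, \tag{1.1a}$$

in which the state $u$ and the control $q$ are coupled by

$$\partial_tu-\Delta u=f+q\ \text{ in }(0,T)\times\Omega,\qquad u=0\ \text{ on }(0,T)\times\partial\Omega,\qquad u(0)=u_0, \tag{1.1b}$$

and the state has to satisfy

$$G(u(t))\le b\quad\text{for a.a. }t\in(0,T). \tag{1.1c}$$

Here $G$ is a bounded linear functional on $H^2(\Omega)\cap H_0^1(\Omega)$ with $G(u_0)<b$. Examples are weighted means $\int_\Omega u\,\omega\,dx$ with $\omega\in L^2(\Omega)$, point values, and fluxes through a part of the boundary.

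For weighted means and with additional control bounds, Meidner, Rannacher, and Vexler [15] proved that the cG(1)dG(0) scheme approximates the optimal control with order $k^{1/2}+h$, up to a logarithm. Semilinear equations are treated in [14], and constraints that are pointwise in space as well in [5, 7]. The Stokes system is treated in [13], as a step toward constraints on drag and lift. None of these estimates exceeds the order $1/2$ in time. The reason is the low temporal regularity of the Lagrange multiplier, which is singular at times that are not known in advance.

Without constraints, $hp$ time stepping converges exponentially for analytic data [20]. For state constrained ordinary differential equations, first order convergence is proved in [10], and geometric convergence is obtained in [22] when the sequence of arcs is prescribed. In the parabolic theory, finiteness of the number of arcs appears as a hypothesis; see [1], which builds on [3]. This hypothesis can fail for smooth data (section 8).

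We show that every convergence rate of the unconstrained problem carries over to (1.1), up to logarithms and whatever the active set is. Consider the scheme of section 3 for the problem *without* (1.1c), on any mesh with steps of length at least $2^{-\ell}T$ and with degree at most $\ell$. Let it have $N$ temporal unknowns and energy error $E$. Our main result, Theorem 6.1, provides a discretization of the constrained problem such that

$$\sqrt\alpha\,\|\bar q-\bar q_k\|_{L^2(0,T;L^2(\Omega))}\le 2E+Ce^{-\ell}\qquad\text{with at most } CN\ell^2\text{ temporal unknowns.} \tag{1.2}$$

Only square integrability of $f$ and $\hat u$ is required. With $\mathcal N$ temporal unknowns, it follows that

$$\|\bar q-\bar q_k\|_{L^2(0,T;L^2(\Omega))}\le\begin{cases}C\,(\mathcal N/\ln^4\mathcal N)^{-s}&\text{if } f,\hat u\in H^s(0,T;L^2(\Omega)),\ s\in\mathbb N,\\[2pt] C\exp(-c\,\mathcal N^{1/4})&\text{if } f,\hat u\text{ are analytic on }[0,T].\end{cases} \tag{1.3}$$

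For general $G$, these are existence statements about meshes. For weighted means they are constructive: an adaptive algorithm attains the error bound in (1.2) by solving $O(\ell)$ *unconstrained* problems with $O(N\ell^3)$ temporal unknowns each. In this case we also give a fully discrete estimate.

The main tool is Theorem 4.2. Suppose that $G$, evaluated along the unconstrained optimal state, is a polynomial of degree $r$ on some time interval. Then the support of the multiplier has at most $r/2+1$ components in that interval, regardless of $\Omega$, $\alpha$, $G$, and the data at other times. Comparable bounds are known for logarithmic equilibrium measures in convex or polynomial fields [8, 19]. There the polynomial case rests on an algebraic equation for the Cauchy transform. No such equation is available here, and we use a sign property of divided differences instead.

The argument needs a single constraint, a control acting on all of $\Omega$, and a self-adjoint operator. Active control bounds are not covered, so the theorem of [15] is not a special case of ours.

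Sections 2 and 3 introduce the continuous problem, the scheme, and the algorithm. Section 4 counts the boundary arcs and bounds time derivatives, and section 5 turns these bounds into approximation results. Estimates (1.2) and (1.3) are proved in section 6. In section 7 we follow the idea of [15] of deriving regularity from an error estimate. Two examples are given in section 8.

## 2. Continuous problem

Let $\Omega$ be a convex polygon or polyhedron in two or three dimensions, $I=(0,T)$, $H=L^2(\Omega)$, and $A=-\Delta$ with domain $D=H^2(\Omega)\cap H^1_0(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$. A subscript $J$ indicates those of $L^2(J,H)$ or $L^2(J)$. The space $D$ is normed by $\|A\cdot\|$. The eigenvalues of $A$ are $0<\lambda_1\le\lambda_2\le\dots$, with orthonormal eigenfunctions $\Phi_j$.

**Assumption 1.** We have $\alpha>0$, $f,\hat u\in L^2(I,H)$, $u_0\in D$, $G\in D^*\setminus\{0\}$, and $G(u_0)<b$.

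This assumption is in force throughout. Replacing $u,\hat u,f,b$ by $u-u_0$, $\hat u-u_0$, $f-Au_0$, $b-G(u_0)$, we arrange that

$$u_0=0,\qquad b>0.$$

We fix $\chi\in D$ with $G\chi=1$. Unless stated otherwise, constants $c,C>0$ depend only on $\alpha,T,b$ and on upper bounds for $\lambda_1^{-1}$, $\|G\|_{D^*}$, $\|A\chi\|$, $\|f\|_I$, and $\|\hat u\|_I$.

The operator $L=\partial_t+A$ is an isomorphism from

$$X=\{u\in H^1(I,H)\cap L^2(I,D)\mid u(0)=0\}$$

onto $L^2(I,H)$. We set

$$a(u,\varphi)=\alpha(Lu,L\varphi)_I+(u,\varphi)_I,\qquad \|u\|_a^2=a(u,u),\qquad |u|_J^2=\|\partial_tu\|_J^2+\|Au\|_J^2 .$$

Integration by parts gives

$$a(u,\varphi)=\alpha\big\{(\partial_tu,\partial_t\varphi)_I+(Au,A\varphi)_I+(\nabla u(T),\nabla\varphi(T))\big\}+(u,\varphi)_I, \tag{2.1}$$

and $\sqrt\alpha\,|u|_I\le\|u\|_a\le C|u|_I$. The unconstrained optimal state $u^\circ\in X$ solves

$$a(u^\circ,\varphi)=\alpha(f,L\varphi)_I+(\hat u,\varphi)_I\qquad\forall\varphi\in X, \tag{2.2}$$

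and $\mathcal J(Lu-f,u)$ equals $\frac12\|u-u^\circ\|_a^2$ plus a constant.

Let $P$ be the metric projection, with respect to $\|\cdot\|_a$, onto the closed convex set

$$K=\{u\in X\mid Gu\le b\text{ a.e. in }I\}.$$

The unique solution of (1.1) is then $\bar u=Pu^\circ$, $\bar q=L\bar u-f$. For $u\in X$ and $q=Lu-f$,

$$\|\bar u-u\|_a^2=\alpha\|\bar q-q\|_I^2+\|\bar u-u\|_I^2 .$$

For any $v\in X$ and $y=v-Pv$ we have

$$a(y,u-Pv)\le0\quad\text{and}\quad\|u-Pv\|_a^2\le\|u-v\|_a^2-\|y\|_a^2\qquad\forall u\in K. \tag{2.3}$$

Since $0\in K$, both $\|Pv\|_a$ and $\|y\|_a$ are at most $\|v\|_a$. Taking $u=Pv-\varphi$ shows that

$$a(y,\varphi)\ge0\ \text{ if }G\varphi\ge0,\qquad a(y,\varphi)=0\ \text{ if }G\varphi=0. \tag{2.4}$$

We next represent $Gy$ as the potential of a measure. Put $\omega_j=G\Phi_j$, so that $\sum_j\omega_j^2\lambda_j^{-2}<\infty$. With $\nu_j=(\lambda_j^2+\alpha^{-1})^{1/2}$, define

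$$\xi_j(t)=\sinh\nu_jt,\qquad\eta_j(t)=\nu_j\cosh\nu_j(T-t)+\lambda_j\sinh\nu_j(T-t),$$

$$g_j(t,s)=\frac{\xi_j(\min\{t,s\})\,\eta_j(\max\{t,s\})}{\alpha\,\nu_j\,\eta_j(0)} .$$

We have $\xi_j(0)=0$, $\eta_j'(T)+\lambda_j\eta_j(T)=0$, and $\xi_j'\eta_j-\xi_j\eta_j'=\nu_j\eta_j(0)$. Hence (2.1) gives

$$a\big(u,g_j(t,\cdot)\Phi_j\big)=(u(t),\Phi_j)\qquad\forall u\in X,\ t\in I. \tag{2.5}$$

From $\lambda_j\le\nu_j$ and $\eta_j(0)\ge\frac12\nu_je^{\nu_jT}$ we obtain

$$|\partial_t^ng_j(t,s)|\le2\alpha^{-1}\nu_j^{\,n-1}e^{-\nu_j|t-s|}\qquad(t\ne s,\ n\ge0). \tag{2.6}$$

**Lemma 2.1.** *Let $v\in X\cap C(\bar I,D)$, $y=v-Pv$, and $\psi=Gv-b$. There is a finite measure $\mu\ge0$ with compact support $S\subset(0,T]$ such that, with*

$$p(t)=\sum_j\omega_j^2\int g_j(t,s)\,d\mu(s), \tag{2.7}$$

*the following hold.*

(a) *$Gy=p\ge\psi$ a.e. in $I$, and $p\le\psi$ on $S$.*

(b) *$a(y,\varphi)=0$ for all $\varphi\in X$ with compact support in $I\setminus S$.*

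(c) *The function $p$ is smooth in $I\setminus S$, where (2.7) may be differentiated under the sum and the integral. On every gap, that is, every component of $I\setminus S$ with both endpoints in $S$, the function $p-\psi$ attains a maximum.*

*Proof.* By (2.4), $\phi\mapsto a(y,\phi\chi)$ is a positive functional on the Lipschitz functions with $\phi(0)=0$. On those that vanish near $0$, it is given by a Radon measure $\mu\ge0$ on $(0,T]$. For $\phi\ge0$, the functions $(\phi-\varepsilon)^+$ converge to $\phi$ monotonically and in $H^1(I)$. Thus $\mu$ represents the functional for all such $\phi$. Since $G(\Phi_j-\omega_j\chi)=0$, (2.4) yields

$$a(y,\phi\,\Phi_j)=\omega_j\int\phi\,d\mu .$$

This implies (b) by density. Together with (2.5), it also shows that $Gy(t)=p(t)$ whenever $y(t)\in D$. Hence $w:=p-\psi$ equals $b-G(Pv)\ge0$ almost everywhere.

By Fatou's lemma, $w$ is lower semicontinuous. If $w(t_0)>0$, then $w\ge\delta>0$ in a neighborhood of $t_0$ in $\bar I$. For $0\le\phi\le\delta$ supported there, $Pv+\phi\chi\in K$, and (2.3) gives $\int\phi\,d\mu\le0$. So $\mu$ vanishes near $t_0$. This proves (a). Since $w(0)=b$, it also proves that $\mu$ is finite and $0\notin S$.

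Smoothness and termwise differentiation follow from (2.6). Let $(s_1,s_2)$ be a gap and let $t\downarrow s_1$. For $s\le s_1$, the value $g_j(t,s)$ increases to $g_j(s_1,s)$. The contribution of $s\ge s_2$ to $p$ is continuous at $s_1$ by (2.6). Therefore $w(t)\to w(s_1)\le0$, and the same holds at $s_2$. In the gap $w$ is continuous and nonnegative, so it tends to zero at both ends and attains a maximum. ∎

## 3. Discretization

### 3.1. Semidiscretization in time

Given a partition of $\bar I$ into $M$ intervals and a degree $r\ge1$, let $X_k\subset X$ consist of the continuous, $D$-valued piecewise polynomials of degree at most $r$ that vanish at $t=0$. This space has $N=Mr$ *temporal unknowns*.

A piecewise polynomial, continuous or not, has *level* $\ell\in\mathbb N$ if its degree is at most $\ell$ and its pieces have length at least $2^{-\ell}T$. We use the same term for spaces.

The semidiscrete problem is

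$$\text{Minimize }\mathcal J(Lu_k-f,u_k)\text{ for }u_k\in X_k\cap K. \tag{3.1}$$

Its solution $\bar u_k$ is the projection of $u^\circ$ onto $X_k\cap K$, and $\bar q_k=L\bar u_k-f$ is a feasible control for (1.1). This is a Ritz method for the form (2.1), which is of second order in time; see [11] for related formulations.

### 3.2. Geometric meshes

Let $\Sigma\subset\bar I$ be a finite set, always assumed to contain $0$ and $T$. Starting from $\bar I$, bisect every closed interval $J$ with

$$|J|>2^{-\ell}T\quad\text{and}\quad\operatorname{dist}(J,\Sigma)<|J|$$

until none is left. We call the resulting mesh $\mathcal T(\Sigma,\ell)$, and we write $X(\Sigma,\ell)$ for the space $X_k$ of degree $\ell$ on it. These spaces have level $\ell$ and increase with $\ell$.

At most $3\#\Sigma$ dyadic intervals of each length satisfy the distance condition. Hence $\mathcal T(\Sigma,\ell)$ has at most $4\ell\,\#\Sigma$ intervals, and $X(\Sigma,\ell)$ has at most $4\ell^2\#\Sigma$ temporal unknowns.

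The lengths of adjacent intervals differ by a factor of at most two. Indeed, suppose that $J'$ is adjacent to $J$ and $|J'|\ge4|J|$. The parent of $J$ was bisected, so $\operatorname{dist}(J',\Sigma)<4|J|$, and $J'$ would have been bisected too.

### 3.3. An adaptive algorithm

In this subsection $G=(\cdot,\omega)$ with $\omega\in H$. Set $\theta=\alpha/\|\omega\|^2$ and define $\Gamma\colon X\to L^2(I)$ by $\Gamma u=(\partial_tu,\omega)$. Let $\Pi_{\mathcal C}$ be the $L^2(I)$ projection onto

$$\mathcal C=\Big\{g\in L^2(I)\ \Big|\ \int_0^tg\,ds\le\theta b\ \ \forall t\in\bar I\Big\},$$

and put $\mathcal Hg=g-\Pi_{\mathcal C}g$. The map $\mathcal H$ is nonexpansive. Evaluating it amounts to forming a concave envelope; see subsection 6.2.

The algorithm has an integer parameter $\gamma$. A partition $\mathcal T$ is *admissible* if it arises from $\bar I$ by bisections and its intervals have length at least $2^{-\gamma\ell}T$. We write $\Pi_{\mathcal T}$ for the $L^2(I)$ projection onto the discontinuous piecewise polynomials of degree at most $\gamma\ell$ on $\mathcal T$.

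**Algorithm 3.1.** The input is a function $v$ from a space of level $\ell$ with $N$ temporal unknowns. Put $n=\gamma N\ell$, $m_0=0$, and $\Sigma_0=\{0,T\}$. For $i=0,1,\dots,\gamma\ell$, carry out three steps.

1. *Solve.* Find $y_i\in X(\Sigma_i,\gamma^2\ell)$ with $a(y_i,\varphi)=(m_i,\Gamma\varphi)_I$ for all $\varphi$ in this space.
2. *Update.* Set $\tilde m_i=\mathcal H\big(m_i+\theta\,\Gamma(v-y_i)\big)$.
3. *Coarsen.* For $\kappa=2^je^{-4\ell}/n$, $j=0,1,\dots$, compute an admissible $\mathcal T$ that minimizes $\|\tilde m_i-\Pi_{\mathcal T}\tilde m_i\|_I^2+\kappa\,\#\mathcal T$. Stop as soon as $\#\mathcal T\le n$. Set $m_{i+1}=\Pi_{\mathcal T}\tilde m_i$, and let $\Sigma_{i+1}$ be the set of nodes of $\mathcal T$.

The output $u_k$ is $v-y_{\gamma\ell}$, multiplied by the largest factor in $(0,1]$ that puts it into $K$.

Alternating a contraction with coarsening goes back to Cohen, Dahmen, and DeVore [6]. Step 3 is the tree pruning of [4].

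## 4. Structure and stability estimates

### 4.1. The number of boundary arcs

For $0<t_1<\dots<t_n<T$, put $\pi(t)=\prod_i(t-t_i)$ and consider the divided difference with double nodes

$$\mathcal Dh=h[t_1,t_1,\dots,t_n,t_n]=\sum_{i=1}^n\Big\{c_i\,h(t_i)+\frac{h'(t_i)}{\pi'(t_i)^2}\Big\}. \tag{4.1}$$

The values of the coefficients $c_i$ will not matter. If $h$ is analytic near each node, $\mathcal Dh$ is the sum of the residues of $h/\pi^2$ at the nodes. If $h\in C^{2n-1}([t_1,t_n])$, then $\mathcal Dh=h^{(2n-1)}(\tilde t)/(2n-1)!$ for some $\tilde t\in[t_1,t_n]$.

The function $\partial_tg_j(\cdot,s)$ jumps downward at $s$. Nevertheless the following inequality holds, in the spirit of the Chebyshev–Markov–Stieltjes inequalities.

**Lemma 4.1.** *For all $j$ and all $s\in(0,T]\setminus\{t_1,\dots,t_n\}$, we have $\mathcal D\,\partial_tg_j(\cdot,s)>0$.*

*Proof.* Let $h=\partial_tg_j(\cdot,s)$, and let exactly $i$ nodes lie to the left of $s$. Write $\pi=\pi_-\pi_+$ with $\pi_-(t)=\prod_{l\le i}(t-t_l)$. Grouping the residues gives

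$$\mathcal Dh=(h\pi_+^{-2})[t_1,t_1,\dots,t_i,t_i]+(h\pi_-^{-2})[t_{i+1},t_{i+1},\dots,t_n,t_n],$$

where a term without nodes is omitted. Each term is a positive multiple of a derivative of odd order, taken in $(0,s)$ for the first term and in $(s,T)$ for the second.

On $(0,s)$, $h$ is a positive multiple of $\xi_j'$, so $h$ and all its derivatives are positive. The function $\pi_+^{-2}=\prod_{l>i}(t_l-t)^{-2}$ is positive there and has nonnegative derivatives of all orders. By the Leibniz rule, all derivatives of $h\pi_+^{-2}$ are positive.

On $(s,T)$, $h$ is a positive multiple of $\eta_j'$, so $(-1)^{l+1}h^{(l)}>0$ for all $l\ge0$. The function $\pi_-^{-2}$ is positive there and satisfies $(-1)^l(\pi_-^{-2})^{(l)}\ge0$. Hence all derivatives of odd order of $h\pi_-^{-2}$ are positive. ∎

**Theorem 4.2.** *In the setting of Lemma 2.1, let $J\subset I$ be an open interval and $n\ge1$. If $\psi\in C^{2n}(J)$ and $\psi^{(2n)}\le0$ in $J$, then $S\cap J$ has at most $n$ connected components. In particular, if $\psi|_J$ is a polynomial of degree at most $r$, there are at most $\lfloor r/2\rfloor+1$ components.*

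*Proof.* Suppose that there are more than $n$ components. Then $\mu\neq0$, and $J$ contains $n$ distinct gaps. By Lemma 2.1(c), $w=p-\psi$ has local maxima at points $t_1<\dots<t_n$ of $J\setminus S$. Since $w'(t_i)=0$ and $w''(t_i)\le0$, formula (4.1) gives $\mathcal Dw'\le0$. Lemma 4.1 now yields, for some $\tilde t\in J$,

$$0<\sum_j\omega_j^2\int\mathcal D\,\partial_tg_j(\cdot,s)\,d\mu(s)=\mathcal Dp'\le\mathcal D\psi'=\frac{\psi^{(2n)}(\tilde t)}{(2n-1)!}\le0,$$

a contradiction. ∎

### 4.2. Estimates for time derivatives

We first prove interior analyticity by the method of Morrey and Nirenberg [18]. The subspace $D_0$ will be $D$ on free arcs and $\ker G$ on boundary arcs.

**Lemma 4.3.** *Let $J=(t_0-\delta,t_0+\delta)\subset I$, let $D_0$ be a closed subspace of $D$, and let $Y=H^1(J,H)\cap L^2(J,D_0)$. Suppose that $y\in Y$ satisfies*

$$\alpha(\partial_ty,\partial_t\varphi)_J+\alpha(Ay,A\varphi)_J+(y,\varphi)_J=(g,A\varphi)_J$$

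*for all $\varphi\in Y$ with compact support in $J$. If $|y|_J\le B$ and $\|\partial_t^ng\|_J\le B\,n!\,\delta^{-n}$ for all $n\ge0$, then $y\in C^\infty(J,D)$ and*

$$\|A\partial_t^ny(t_0)\|\le CB\,n!\,6^n\delta^{-n-1/2}\qquad(n\ge0).$$

*Proof.* Let $0\le\zeta\le1$ be a Lipschitz cutoff function with compact support in $J$. We test with $\zeta^2y$ and use $(\partial_ty,\partial_t(\zeta^2y))_J=\|\partial_t(\zeta y)\|_J^2-\|\zeta'y\|_J^2$. This gives

$$|\zeta y|_J\le\|\zeta'y\|_J+\alpha^{-1}\|\zeta g\|_J. \tag{4.2}$$

Applying (4.2) to difference quotients shows inductively that $\partial_t^iy$ belongs locally to $Y$ and solves the equation with right-hand side $\partial_t^ig$.

Fix $n\ge1$, and let $J_i$ be the interval with center $t_0$ and radius $\delta-i\delta/(2n)$. Then (4.2) yields

$$|\partial_t^iy|_{J_i}\le\frac{2n}\delta\,|\partial_t^{i-1}y|_{J_{i-1}}+\alpha^{-1}B\,i!\,\delta^{-i},\qquad1\le i\le n.$$

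Consequently $|\partial_t^ny|_{J_n}\le C(n+1)B(2n/\delta)^n\le C(n+1)B\,n!\,(2e/\delta)^n$. The interval $J'=J_n$ has length $\delta$ for every $n$. The claim follows from $2e<6$ and

$$\|A\partial_t^ny(t_0)\|\le\delta^{-1/2}|\partial_t^ny|_{J'}+\delta^{1/2}|\partial_t^{n+1}y|_{J'} .\qquad∎$$

Let $g$ be a polynomial of degree at most $r$ with values in a Hilbert space. Nikolskii's inequality, Bernstein's bound for the growth of polynomials off an interval, and Cauchy's estimate give

$$\max_J\|\partial_t^ng\|\le(r+1)\,7^r\,n!\,|J|^{-n-1/2}\|g\|_J. \tag{4.3}$$

Now let $g$ be a piecewise polynomial of level $\ell$ with break points in $\Sigma$, extended by zero outside $I$. Put $d_\Sigma(t)=\operatorname{dist}(t,\Sigma)$. By (4.3),

$$\|\partial_t^ng(t)\|\le C^\ell\,n!\,d_\Sigma(t)^{-n}\|g\|_I,\qquad\|g(\cdot+\tau)-g\|_{\mathbb R}\le C^\ell|\tau|^{1/2}\|g\|_I. \tag{4.4}$$

For the second bound, note that $g$ has at most $2^\ell$ pieces, so its maximum and its total variation are at most $C^\ell\|g\|_I$. The piecewise derivatives $\partial_tg$ and $\partial_t^2g$ again have level $\ell$, and their norms are at most $C^\ell\|g\|_I$.

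For $u\in X$ and $\tau>0$, let $u_\tau(t)=u(t-\tau)$ for $t>\tau$ and $u_\tau(t)=0$ otherwise. This shift commutes with $L$, so $\|u_\tau\|_a\le\|u\|_a$. It maps $K$ into $K$ because $b>0$.

We write $u\in\mathcal R(\Sigma,B)$ if $u\in X\cap C^\infty(I\setminus\Sigma,D)$ and

$$|u|_I\le B,\qquad|u-u_\tau|_I\le B\tau^{1/4},\qquad\|A\partial_t^nu(t)\|\le B\,n!\,12^n\,d_\Sigma(t)^{-n-1/2} \tag{4.5}$$

for all $\tau>0$, $n\ge0$, and $t\in I\setminus\Sigma$.

**Theorem 4.4.** (a) *Let $F_1,F_2$ be $H$-valued piecewise polynomials of level $\ell$ on a mesh with set of nodes $\Sigma$. Let $y\in X$ solve*

$$a(y,\varphi)=(F_1,\partial_t\varphi)_I+(F_2,A\varphi)_I\qquad\forall\varphi\in X.$$

*Then $y\in\mathcal R\big(\Sigma,C^\ell(\|F_1\|_I+\|F_2\|_I)\big)$.*

(b) *Let $v$ belong to a space of level $\ell$ with $N$ temporal unknowns, and let $\|v\|_a\le\|u^\circ\|_a$. Then there is a set $\Sigma$ with $\#\Sigma\le5N$ such that $Pv$ and $v-Pv$ belong to $\mathcal R(\Sigma,C^\ell)$.*

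*Proof.* (a) The first bound in (4.5) follows by testing with $y$. Since $\|y_\tau\|_a\le\|y\|_a$,

$$\|y-y_\tau\|_a^2\le2a(y,y-y_\tau)=2(F_1-F_1(\cdot+\tau),\partial_ty)_I+2(F_2-F_2(\cdot+\tau),Ay)_I,$$

and (4.4) gives the second bound. For the third, apply Lemma 4.3 with $\delta=d_\Sigma(t_0)/2$, $D_0=D$, and $g=F_2-A^{-1}\partial_tF_1$. Its hypotheses hold by (4.4), because $d_\Sigma\ge\delta$ on $J$.

(b) Let $y=v-Pv$. Let $\Sigma$ consist of the mesh nodes and of the endpoints of the components of $S\cap J$ for all open mesh intervals $J$. By Theorem 4.2,

$$\#\Sigma\le M+1+M(r+2)\le5N.$$

By (4.4), $v\in\mathcal R(\Sigma,C^\ell)$. It therefore suffices to check each bound in (4.5) for one of $y$ and $Pv$. The first bound was noted after (2.3).

For the second, observe that $(Pv)_\tau\in K$ and $\|(Pv)_\tau-v\|_a\le\|y\|_a+\|v_\tau-v\|_a$. Then (2.3) and (4.4) give

$$\|(Pv)_\tau-Pv\|_a^2\le4\|v\|_a\|v_\tau-v\|_a\le C^\ell\tau^{1/2}.$$

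For the third, note that each component of $I\setminus\Sigma$ is either disjoint from $S$ or contained in $S$. In the first case, Lemma 2.1(b) shows that Lemma 4.3 applies to $y$ with $D_0=D$ and $g=0$. In the second case, Lemma 2.1(a) gives $Gy=\psi$ a.e. on the component. By (2.4), Lemma 4.3 then applies to $y-\psi\chi$ with

$$D_0=\ker G,\qquad g=(\alpha\psi''-\psi)A^{-1}\chi-\alpha\psi A\chi .$$

In both cases we take $\delta=d_\Sigma(t_0)/2$. The functions $g$ and $\psi\chi$ are estimated by (4.4), since $\psi$ has level $\ell$. ∎

## 5. Analysis of the approximation error

The approximation must respect the constraint, although $G$ may be unbounded on $H$. We therefore use local averages and a partition of unity [16].

**Lemma 5.1.** *For $u\in\mathcal R(\Sigma,B)$ and $\ell\ge1$, there is $u_k\in X(\Sigma,\ell)$ with*

$$|u-u_k|_I\le CB\,(\#\Sigma)^{1/2}e^{-c\ell}.$$

*If $u\in K$, then also $Gu_k\le b+CBe^{-c\ell}$ on $\bar I$.*

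*Proof.* (i) For an interval $J\subset I$, (4.5) gives $|u|_J^2\le2|u_\tau|_J^2+2B^2\tau^{1/2}$. Averaging over $\tau\in(0,\delta)$ yields $|u|_J^2\le2B^2(|J|/\delta+\delta^{1/2})$. With $\delta=|J|^{2/3}$ we obtain

$$|u|_J\le2B|J|^{1/6}. \tag{5.1}$$

(ii) Let $0\le\ell'\le\ell$, to be chosen below, and let $k=2^{-\ell'}T$. Denote the hat functions of $\mathcal T(\Sigma,\ell')$ by $\phi_i$ and their supports by $U_i$. We construct $D$-valued polynomials $z_i$ of degree less than $\ell$, with $z_0=0$ for the node $t=0$, and set $u_k=\sum_i\phi_iz_i\in X(\Sigma,\ell)$. Since $|\phi_i'|\le3/|U_i|$,

$$|u-u_k|_I^2\le C\sum_iE_i^2,\qquad E_i=|u-z_i|_{U_i}+|U_i|^{-1}\|u-z_i\|_{U_i}.$$

(iii) Call $U_i$ singular if it contains a mesh interval $J$ with $\operatorname{dist}(J,\Sigma)<|J|$. Such an interval has length $k$. Thus there are at most $6\#\Sigma$ singular patches, each has length at most $3k$, and $U_0$ is one of them.

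On the singular patches other than $U_0$, let $z_i$ be the mean of $u$ over $U_i$. Poincaré's inequality, the condition $u(0)=0$, and (5.1) give $E_i\le C|u|_{U_i}\le CBk^{1/6}$ on all singular patches. If $u\in K$, then $Gz_i\le b$ on them.

(iv) On every other patch, $d_\Sigma\ge\max\{k,|U_i|/3\}$. By (4.5), $u$ extends holomorphically to the complex neighborhood of $U_i$ of radius $|U_i|/72$, and $\|Au\|\le2Bk^{-1/2}$ there. The truncated Chebyshev series $z_i$ of $u$ therefore satisfies

$$\max_{U_i}\big\{\|A(u-z_i)\|+|U_i|\,\|A\partial_t(u-z_i)\|\big\}\le CBk^{-1/2}e^{-c_1\ell}$$

with an absolute constant $c_1\in(0,1]$. Hence $E_i\le CBk^{-1}e^{-c_1\ell}$. If $u\in K$, then $Gz_i\le b+CBk^{-1/2}e^{-c_1\ell}$ on $U_i$.

(v) There are at most $2T/k$ patches, so

$$|u-u_k|_I\le CB\big\{(\#\Sigma)^{1/2}k^{1/6}+k^{-3/2}e^{-c_1\ell}\big\}.$$

At each time, $Gu_k$ is a convex combination of the values $Gz_i$. The choice $\ell'=\lfloor c_1\ell/2\rfloor$ gives both assertions. ∎

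In the next statement, distances refer to $\|\cdot\|_a$.

**Corollary 5.2.** *There is an integer $\gamma_0$, independent of $\ell$ and $N$, such that the following hold for all integers $\gamma\ge\gamma_0$. In the setting of Theorem 4.4(a),*

$$\operatorname{dist}\big(y,X(\Sigma,\gamma\ell)\big)\le Ce^{-2\ell}\big(\|F_1\|_I+\|F_2\|_I\big). \tag{5.2}$$

*In the setting of Theorem 4.4(b),*

$$\operatorname{dist}\big(v-Pv,X(\Sigma,\gamma\ell)\big)+\operatorname{dist}\big(Pv,K\cap X(\Sigma,\gamma\ell)\big)\le Ce^{-2\ell}. \tag{5.3}$$

*Proof.* In both cases $\#\Sigma\le5\ell2^\ell$. Apply Lemma 5.1 with $\gamma\ell$ in place of $\ell$, and choose $\gamma_0$ so that $C^\ell e^{-c\gamma_0\ell}\le e^{-2\ell}$. The approximation of $Pv$ then exceeds the bound $b$ by at most $Ce^{-2\ell}$. Multiplying it by $b/(b+Ce^{-2\ell})$ puts it into $K$ and changes it by at most $Ce^{-2\ell}$. ∎

## 6. Error analysis for the optimal control problem

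We can now state the precise form of (1.2).

**Theorem 6.1.** *Let Assumption 1 hold. Take any space of level $\ell$ with $N$ temporal unknowns. Let $v$ be the Galerkin solution of the unconstrained problem (2.2) in this space, and put $E=\|u^\circ-v\|_a$.*

(a) *There is a space $X_k=X(\Sigma,\gamma_0\ell)$ with $\#\Sigma\le5N$, and hence with at most $CN\ell^2$ temporal unknowns, for which the solution of (3.1) satisfies*

$$\big(\alpha\|\bar q-\bar q_k\|_I^2+\|\bar u-\bar u_k\|_I^2\big)^{1/2}\le2E+Ce^{-\ell}.$$

(b) *Let $G=(\cdot,\omega)$ with $\omega\in H$, and fix $\gamma$ sufficiently large, independently of $N$ and $\ell$. Then Algorithm 3.1 returns $u_k\in K$ such that, with $q_k=Lu_k-f$,*

$$\big(\alpha\|\bar q-q_k\|_I^2+\|\bar u-u_k\|_I^2\big)^{1/2}\le E+Ce^{-\ell}.$$

*It solves $\gamma\ell+1$ linear problems with at most $CN\ell^3$ temporal unknowns each. Steps 2 and 3 require at most $CN$ times a fixed power of $\ell$ operations on real numbers. Here, finding the roots of a scalar polynomial or a common tangent of two concave polynomial arcs is counted as one operation.*

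*In (b), the threshold for $\gamma$ also depends on $\|\omega\|$, and $C$ also depends on $\|\omega\|$ and $\gamma$.*

We prove the two parts in turn and then derive rates in terms of the data. Note that $\|v\|_a\le\|u^\circ\|_a$, and that $\|\bar u-Pv\|_a\le E$ because $P$ is nonexpansive.

### 6.1. Estimates for the error due to time discretization

*Proof of Theorem 6.1(a).* Take $\Sigma$ from Theorem 4.4(b), and let $P_k$ be the projection onto $K\cap X_k$. By (5.3), this set contains a function $u^*$ with $\|u^*-Pv\|_a\le Ce^{-2\ell}$. From (2.3),

$$\|P_kv-Pv\|_a^2\le\|P_kv-v\|_a^2-\|Pv-v\|_a^2\le\|u^*-v\|_a^2-\|Pv-v\|_a^2\le Ce^{-2\ell}.$$

Since $\bar u_k=P_ku^\circ$ and $P_k$ is nonexpansive,

$$\|\bar u-\bar u_k\|_a\le\|\bar u-Pv\|_a+\|Pv-P_kv\|_a+\|P_kv-P_ku^\circ\|_a\le2E+Ce^{-\ell}.\qquad∎$$

The mesh is refined toward the junction points of $Pv$, and those of $\bar u$ play no role. This is why no assumption on the active set of $\bar u$ is needed.

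### 6.2. Estimates for the adaptive algorithm

Let $\Gamma^*\colon L^2(I)\to X$ be defined by $a(\Gamma^*m,\varphi)=(m,\Gamma\varphi)_I$ for all $\varphi\in X$. We also use the bounded operator $\mathcal E\colon X\to L^2(I)$ given by

$$(\mathcal Ey)(t)=\alpha(Ly(t),\chi)+\int_t^T\big\{\alpha(Ly,A\chi)+(y,\chi)\big\}\,ds .$$

**Lemma 6.2.** *The function $\bar m=\mathcal E(v-Pv)$ satisfies*

$$Pv=v-\Gamma^*\bar m,\qquad\bar m=\mathcal H\big(\bar m+\theta\,\Gamma(v-\Gamma^*\bar m)\big).$$

*Moreover, $\mathrm{Id}-\theta\Gamma\Gamma^*$ has norm at most $\varrho$ on $L^2(I)$, with a constant $\varrho<1$.*

*Proof.* Let $y=v-Pv$. For $\phi\in H^1(I)$ with $\phi(0)=0$, Fubini's theorem gives $a(y,\phi\chi)=(\bar m,\phi')_I$. For $\varphi\in X$, take $\phi=G\varphi$. Then (2.4) yields $a(y,\varphi)=(\bar m,\Gamma\varphi)_I$, that is, $y=\Gamma^*\bar m$.

Since $\theta\Gamma K=\mathcal C$, inequality (2.3) becomes $(\bar m,g-\theta\Gamma Pv)_I\le0$ for all $g\in\mathcal C$. Thus $\Pi_{\mathcal C}(\bar m+\theta\Gamma Pv)=\theta\Gamma Pv$, which is the fixed point equation.

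By (2.1), $\theta\|\Gamma\|^2\le1$. For $m\in L^2(I)$ and $\varphi(t)=\chi\int_0^tm\,ds$, we have $\|m\|_I^2=a(\Gamma^*m,\varphi)\le C\|\Gamma^*m\|_a\|m\|_I$. The spectrum of the self-adjoint operator $\theta\Gamma\Gamma^*$ therefore lies in $[c,1]$. ∎

The next lemma shows that coarsening is almost nonexpansive if the budget $n$ is generous. The same effect is used for hard thresholding in [12].

**Lemma 6.3.** *Let $\mathcal T^*$ be admissible with $n^*=\#\mathcal T^*<n$, and let $m^*=\Pi_{\mathcal T^*}m^*$. Then step 3 terminates, and*

$$\|m_{i+1}-m^*\|_I\le(1+\beta)\|\tilde m_i-m^*\|_I+e^{-2\ell},\qquad\beta=\Big(\frac{2n^*}{n-n^*}\Big)^{1/2}.$$

*Proof.* Write $g=\tilde m_i$, $\delta=\|g-m^*\|_I$, and $\kappa_0=\delta^2/(n-n^*)$. For $\kappa\ge\kappa_0$, comparison with $\mathcal T^*$ shows that every minimizer satisfies $\kappa\#\mathcal T\le\delta^2+\kappa n^*\le\kappa n$. Hence step 3 stops with $\kappa\le\max\{e^{-4\ell}/n,2\kappa_0\}$.

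Let $\mathcal T'$ be the common refinement of $\mathcal T^*$ and the accepted partition $\mathcal T$. It is admissible and has at most $\#\mathcal T+n^*$ intervals. By orthogonality and the minimality of $\mathcal T$,

$$\|\Pi_{\mathcal T'}g-\Pi_{\mathcal T}g\|_I^2=\|g-\Pi_{\mathcal T}g\|_I^2-\|g-\Pi_{\mathcal T'}g\|_I^2\le\kappa n^*.$$

Also $\|\Pi_{\mathcal T'}g-m^*\|_I=\|\Pi_{\mathcal T'}(g-m^*)\|_I\le\delta$. The triangle inequality gives the claim. ∎

*Proof of Theorem 6.1(b).* (i) *Convergence.* In this step the constants do not depend on $\gamma$. By (5.3), there is $y^*\in X(\Sigma,\gamma_0\ell)$ such that $m^*=\mathcal Ey^*$ satisfies $\|m^*-\bar m\|_I\le Ce^{-2\ell}$. The function $m^*$ is a piecewise polynomial of degree at most $\gamma_0\ell+1$ on $\mathcal T^*=\mathcal T(\Sigma,\gamma_0\ell)$, and $n^*\le20\gamma_0N\ell$. For $\gamma\ge40\gamma_0$, Lemma 6.3 therefore applies with $\beta\le C\gamma^{-1/2}$.

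The iterate $m_i$ has level $\gamma\ell$, and $y_i$ is the orthogonal projection of $\Gamma^*m_i$ onto $X(\Sigma_i,\gamma^2\ell)$. We use (5.2) with $F_1=m_i\omega$, $F_2=0$, and $\gamma\ell$ in place of $\ell$. This gives

$$\|y_i-\Gamma^*m_i\|_a\le Ce^{-2\gamma\ell}\|m_i\|_I. \tag{6.1}$$

Put $\varepsilon_i=\|m_i-\bar m\|_I$. Since $\mathcal H$ is nonexpansive and $\|\bar m\|_I\le C$, Lemma 6.2 and (6.1) yield $\|\tilde m_i-\bar m\|_I\le\varrho\varepsilon_i+Ce^{-2\gamma\ell}(\varepsilon_i+1)$. With Lemma 6.3,

$$\varepsilon_{i+1}\le(1+\beta)(\varrho+Ce^{-2\gamma})\,\varepsilon_i+Ce^{-2\ell}.$$

Choose $\gamma$ so large that the factor in front of $\varepsilon_i$ is at most $\varrho'=(1+\varrho)/2$, and that $(\varrho')^\gamma\le e^{-1}$. Then all iterates are bounded and $\varepsilon_{\gamma\ell}\le Ce^{-\ell}$. By (6.1),

$$\|v-y_{\gamma\ell}-Pv\|_a\le Ce^{-\ell}.$$

Since $G$ maps $X$ boundedly into $C(\bar I)$, the final scaling factor is at least $1-Ce^{-\ell}$. Thus $\|u_k-Pv\|_a\le Ce^{-\ell}$, and the error bound follows.

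(ii) *Cost of step 1.* We have $\#\Sigma_i\le n+1$. Hence $X(\Sigma_i,\gamma^2\ell)$ has at most $CN\ell^2$ intervals and $CN\ell^3$ temporal unknowns.

(iii) *Cost of step 2.* Let $g$ be the argument of $\mathcal H$, and put $\Psi(t)=\int_0^tg\,ds-\theta b$. If $\Psi\le0$, then $\mathcal Hg=0$. Otherwise, let $\Lambda$ be the least concave nondecreasing majorant of $\max\{\Psi,0\}$. As in isotonic regression [2], $\mathcal Hg=\Lambda'$.

To see this, note that $\Lambda(0)=0$ and $g-\Lambda'\in\mathcal C$. Further, $\Lambda'(t)=\sigma([t,T])$ a.e., for a measure $\sigma\ge0$ carried by $\{\Lambda=\Psi\}$. For $\tilde g\in\mathcal C$ it follows that

$$(\Lambda',\tilde g-g+\Lambda')_I=\int\Big(\int_0^t\tilde g\,ds-\theta b\Big)d\sigma(t)\le0,$$

so $g-\Lambda'=\Pi_{\mathcal C}g$.

The function $g$ splits into at most $CN\ell^3$ monotone polynomial pieces. Inside a strictly increasing piece, $\Lambda$ cannot touch $\Psi$. Inside a nonincreasing piece, the contact set is connected. Hence $\tilde m_i$ has at most $CN\ell^3$ polynomial pieces. The usual convex hull sweep finds them with $CN\ell^3$ common tangents.

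(iv) *Cost of step 3.* An interval $J$ need not be bisected if the squared projection error on $J$ is at most $e^{-4\ell}/n$. Suppose that $J$ has distance at least $R|J|$ from the break points of $\tilde m_i$, with $R\ge1$. By (4.3) on the enlarged interval and Taylor's formula, the projection error on $J$ is at most $C^\ell R^{-\ell}$. Since $n\le C^\ell$, this is small enough for a fixed large $R$.

The search is therefore confined to a tree with at most $CN\ell^4$ intervals. One pass from the leaves to the root gives a minimizer. Because $\kappa_0\le C$, at most $C\ell$ values of $\kappa$ are tried. ∎

### 6.3. Rates in terms of the data

From here on, constants may also depend on the stated regularity of $f$ and $\hat u$.

**Corollary 6.4.** *Let Assumption 1 hold. For each sufficiently large $\mathcal N$, there is a space $X_k$ with at most $\mathcal N$ temporal unknowns such that*

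$$\|\bar u-\bar u_k\|_a\le\begin{cases}C\,(\mathcal N/\ln^4\mathcal N)^{-s}&\text{if }f,\hat u\in H^s(I,H),\ s\in\mathbb N,\\[2pt] C\exp(-c\,\mathcal N^{1/4})&\text{if }f,\hat u\colon\bar I\to H\text{ are analytic.}\end{cases}$$

*If $G=(\cdot,\omega)$ with $\omega\in H$, Algorithm 3.1 attains these bounds with $5$ in place of $4$, where $\mathcal N$ bounds the number of temporal unknowns of each linear problem.*

*Proof.* Let $f_k,\hat u_k$ be the $L^2$ projections of the data onto piecewise polynomials of level $\ell$ on a uniform mesh with $M$ intervals and set of nodes $\Sigma$. Let $\varepsilon$ be the sum of the two projection errors. Replacing the data by their projections changes $u^\circ$ by at most $C\varepsilon$.

We apply (5.2) with $F_1=\alpha f_k$ and $F_2=\alpha f_k+A^{-1}\hat u_k$. It shows that the space $X(\Sigma,\gamma_0\ell)$, which has $N\le CM\ell^2$ temporal unknowns, gives $E\le C(\varepsilon+e^{-\ell})$. Theorem 6.1, at level $\gamma_0\ell$, now yields the error $C(\varepsilon+e^{-\ell})$ with $CM\ell^4$ unknowns in part (a) and $CM\ell^5$ in part (b).

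For data in $H^s(I,H)$, take $M\ge2$ and $\ell=\lceil s\log_2M\rceil$. Then $\varepsilon+e^{-\ell}\le CM^{-s}$. For analytic data, take $M=1$ and degree $\ell$. Then $\varepsilon\le Ce^{-c\ell}$. ∎

### 6.4. Estimates for the error due to space discretization

Let $G=(\cdot,\omega)$ with $\omega\in H$. Let $V_h\subset H_0^1(\Omega)$ be the (bi-/tri-)linear finite element space on a shape regular mesh, as in [15], and let $A_h$ be the associated discrete version of $A$.

The preceding proofs use only that $A$ is self-adjoint and positive definite with an orthonormal eigenbasis. They therefore apply to $A_h$ on $V_h$, with $f,\hat u,\omega$ replaced by their $L^2$ projections. The constants are uniform for small $h$. Indeed, the smallest eigenvalue of $A_h$ is at least $\lambda_1$, and $\chi$ can be replaced by $R_h\chi/G(R_h\chi)$, where $R_h$ is the Ritz projection and $\|A_hR_h\chi\|\le\|A\chi\|$.

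**Corollary 6.5.** *Let Assumption 1 hold with $G=(\cdot,\omega)$, $\omega\in H$, and let the data be as in one of the cases of Corollary 6.4. Let $q_{kh}$ be the control produced by Algorithm 3.1 for $A_h$, with the input used in that corollary. For small $h$ and large $\mathcal N$, we have, respectively,*

$$\|\bar q-q_{kh}\|_I\le Ch|\ln h|^{1/2}+\begin{cases}C\,(\mathcal N/\ln^5\mathcal N)^{-s},\\[2pt] C\exp(-c\,\mathcal N^{1/5}).\end{cases}$$

*Proof.* Let $\bar q_h$ solve the problem that is discretized in space only. Allowing controls in $L^2(I,H)$ does not change $\bar q_h$, because projecting a control onto $V_h$ preserves the discrete state and does not increase the cost. By Corollary 6.4, it remains to estimate $\bar q-\bar q_h$.

Let $y=u^\circ-\bar u$ and $\varphi\in X$. If $G\varphi\ne0$, we may take $u=\pm b\varphi/\max_{\bar I}|G\varphi|$ in (2.3). Together with (2.4), this gives $|a(y,\varphi)|\le C\max_{\bar I}\|\varphi\|$. Hence

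$$\alpha|(\bar q,L\varphi)_I|=|a(y,\varphi)+(\bar u-\hat u,\varphi)_I|\le C\max_{\bar I}\|\varphi\|\le C\|L\varphi\|_{L^1(I,H)} .$$

So $\|\bar q\|_{L^\infty(I,H)}\le C$, and the same holds for $\bar q_h$.

At time $t$, the heat semigroup and its Galerkin approximation differ by at most $C\min\{1,h^2/t\}$ in the operator norm of $H$ [21, Chapter 3]. For each of the controls $\bar q$ and $\bar q_h$, the exact and discrete states thus differ by at most $\delta=Ch^2|\ln h|$ in $L^\infty(I,H)$.

We finish with a two-sided feasibility argument as in [17]. Put $\vartheta=b/(b+\|\omega\|\delta)$. The control $\tilde q=\vartheta(f+\bar q_h)-f$ is feasible for the exact problem, and $\tilde q_h=\vartheta(f+\bar q)-f$ is feasible for the discrete one. The reduced costs $j$ and $j_h$ therefore satisfy

$$j(\tilde q)\le j_h(\bar q_h)+C\delta\le j_h(\tilde q_h)+C\delta\le j(\bar q)+C\delta.$$

Strong convexity gives $\|\tilde q-\bar q\|_I^2\le C\delta$, and $\|\tilde q-\bar q_h\|_I\le C\delta$. ∎

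## 7. Additional regularity

In [15], an error estimate and an inverse inequality are combined to show that $\bar q\in H^\sigma(I,H)$ for $\sigma<1/2$. With our estimates, the same reasoning reaches every order below that of the data, on the Besov scale of nonlinear approximation [9].

**Theorem 7.1.** *Let Assumption 1 hold, and let $f,\hat u\in H^s(I,H)$ with $s\in\mathbb N$. Then*

$$\bar q\in B^\sigma_{\tau,\tau}(I,H)\qquad\text{for }\ \tfrac12\le\sigma<s,\quad\tfrac1\tau=\sigma+\tfrac12 .$$

*Proof.* Extend all functions by zero, let $\Delta_\delta^s$ be the difference of order $s$ with step $\delta$, and put

$$[g]^\tau=\int_0^\infty\delta^{-\sigma\tau-1}\|\Delta_\delta^sg\|^\tau_{L^\tau(\mathbb R,H)}\,d\delta .$$

It suffices to show $[\bar q]<\infty$. If $z$ is a polynomial of degree at most $r$, $r\ge1$, on an interval $J$, Markov's inequality gives

$$\|\Delta_\delta^s(z1_J)\|_{L^\tau}^\tau\le C\max_J\|z\|^\tau\,\min\big\{|J|,\ \delta+|J|(r^2\delta/|J|)^{s\tau}\big\}.$$

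We integrate in $\delta$ and use $1-\sigma\tau=\tau/2$ and Nikolskii's inequality. The result is $[z1_J]\le Cr^{2s+1}\|z\|_J$. Since $\tau\le1$, the functional $[\cdot]^\tau$ is subadditive. For a piecewise polynomial $g$ of degree at most $r$ with $M$ pieces, Hölder's inequality then yields

$$[g]\le Cr^{2s+1}M^\sigma\|g\|_I .$$

Now take $M=2^j$ in the proof of Corollary 6.4 and set $q_j=L\bar u_k-f_k$. This piecewise polynomial has at most $C2^jj^3$ pieces and degree at most $Cj$, and $\|\bar q-q_j\|_I\le C2^{-js}$. Therefore $[q_{j+1}-q_j]\le Cj^{C}2^{-j(s-\sigma)}$. By Fatou's lemma,

$$[\bar q]^\tau\le[q_1]^\tau+\sum_{j\ge1}[q_{j+1}-q_j]^\tau<\infty .\qquad∎$$

## 8. Examples

We report no computations. The following two examples illustrate the scope of the theory.

**Example 8.1 (Theorem 4.2 is sharp for every $G$ and $n$).** Choose $s_1<\dots<s_n$ in $I$ and a small $\varepsilon>0$. Put $\psi(t)=\varepsilon-c_0\prod_i(t-s_i)^2$, where $c_0>0$ is determined by $\psi(0)=-b$. For $\hat u=(b+\psi)\chi$ and $f=L\hat u$, we have $u^\circ=\hat u$ and $\psi^{(2n)}<0$. Also $\mu\ne0$, because $u^\circ\notin K$.

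On each component of $I\setminus S$, the potential $p$ is strictly convex. Its limit is at most $\varepsilon$ at endpoints in $S$ and is zero at $t=0$. To the right of $S$, it is strictly decreasing. Hence $\psi\le p<\varepsilon$ on $I\setminus S$, so every $s_i$ lies in $S$. On the other hand, $S\subset\{\psi\ge0\}$, and for small $\varepsilon$ the $s_i$ lie in different components of this set. Thus $S$ has exactly $n$ components.

**Example 8.2 (arbitrary active sets).** Let $G=(\cdot,\omega)$ with $\omega\in H$, and let $F\subset I$ be compact. Choose a smooth $w\ge0$ with zero set $F$ and $w(0)=b$. Choose a smooth $\mu\ge0$ that is positive exactly in the interior of $F$. Let $z$ solve $-\partial_tz+Az=\mu\omega$ with $z(T)=0$, and set

$$\bar u=\hat u=(b-w)\chi,\qquad\bar q=-z/\alpha,\qquad f=L\bar u-\bar q .$$

For $u\in K$ we have $\alpha(\bar q,L(u-\bar u))_I=\int_I\mu\,(b-Gu)\,dt\ge0$, so $(\bar q,\bar u)$ is optimal.

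The data belong to $C^\infty(\bar I,H)$, and the active set is $F$. It may, for instance, contain infinitely many boundary arcs that accumulate at every point of a Cantor set. By Corollary 6.4, Algorithm 3.1 still converges faster than any power of $1/\mathcal N$.
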